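\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\CG}{\mathscr{C}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Best-case analysis of the \\ Grassmann condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far an $m$-dimensional subspace of $\IR^n$ can be placed from all the subspaces that touch a given regular cone $C$. Equivalently, we ask whether the homogeneous convex feasibility problem over $C$ has any well-conditioned instance. It need not have one. We prove that the smallest Grassmann condition number of an instance, maximized over all cones, equals
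$\min\{m^{1/4},(n-m)^{1/4},n^{1/6}\}$
up to absolute constants, for all $1\le m<n$. The same holds for Renegar's condition number. For a fixed cone, the number of dimensions $m$ in which every instance has condition greater than $t$ is $O(n/t^2)$, and this is sharp. Self-dual cones have instances of bounded condition in every dimension. The proofs combine the Hermite expansion of the projection onto a cone with a greedy selection of vectors from its polar.
\end{abstract}

\section{Introduction}

Since the work of Renegar~\cite{Re}, the cost of solving a convex program has been measured in terms of the distance from the input to the set of ill-posed inputs. The worst case of the resulting condition numbers is infinite. Their average case was bounded by Amelunxen and B\"urgisser~\cite{AB15}, uniformly over all reference cones.

But what about the best case? A condition-based complexity bound is meant to separate easy inputs from hard ones, and one tends to take for granted that easy inputs exist. For matrix inversion they do, since the identity matrix has condition one. We will see that this fails in convex programming: for certain polyhedral cones, \emph{every} input is close to an ill-posed one. We determine, up to a constant factor, how close this can be.

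The setting is that of~\cite{AB15}. A closed convex cone $C\subseteq\IR^n$ is \emph{regular} if it has interior points and contains no line. Its \emph{polar} is $\breve C:=\{y\mid \langle x,y\rangle\le0\text{ for all }x\in C\}$, and $C$ is \emph{self-dual} if $\breve C=-C$. An instance of the \emph{homogeneous convex feasibility problem} is a matrix $A\in\IR^{m\times n}$ of rank $m$, where $1\le m<n$. Writing $W:=\im A^T$, one has to decide which of the following holds:
\begin{align}
 W^\bot\cap\breve C&\ne\{0\}, \tag{P}\\
 W\cap C&\neq\{0\}. \tag{D}
\end{align}

\subsection{Grassmann condition number}

Let $\Gr_{n,m}$ be the set of $m$-dimensional subspaces of $\IR^n$. It carries the metric $d_p(W,W'):=\|\Pi_W-\Pi_{W'}\|$, the spectral norm of the difference of the orthogonal projections. The subspaces satisfying both (P) and (D) are called \emph{ill-posed}, and they form a set $\Sigma_m(C)$. The \emph{Grassmann condition number}~\cite{AB12}, see also~\cite{BF}, is
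$\CG_C(W):=1/d_p(W,\Sigma_m(C))$.
By~\cite[Prop.~1.6]{AB12},
\begin{equation}\label{eq:angles}
 \CG_C(W)^{-1}=\max\big\{\sin\sphericalangle(C,W),\ \sin\sphericalangle(\breve C,W^\bot)\big\},
\end{equation}
where $\sphericalangle$ denotes the smallest angle between nonzero vectors of the two sets.

\begin{definition}
The \emph{best-case condition} of a regular cone $C\subseteq\IR^n$ in dimension $m$ is
\[ \gamma_m(C):=\min\{\CG_C(W)\mid W\in\Gr_{n,m}\}. \]
\end{definition}

By~\cite[Thms.~1.3 and~1.4]{AB12}, this is also the minimum of Renegar's condition number over all instances $A$. It has a geometric meaning as well. The tube of radius $\alpha\le\pi/2$ around $\Sigma_m(C)$, whose volume is estimated in~\cite{AB15}, fills the whole Grassmann manifold exactly when $\sin\alpha\ge1/\gamma_m(C)$. Note that $\gamma_m(C)=\gamma_{n-m}(\breve C)$.

\subsection{Main results I: best-case analysis}

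Our main result holds for all pairs of dimensions and has no logarithmic factors.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $1\le m<n$ and $\mu:=\min\{m,\,n-m,\,n^{2/3}\}$.
\begin{enumerate}
\item Every regular cone $C\subseteq\IR^n$ satisfies $\gamma_m(C)\le c\,\mu^{1/4}$.
\item There is a regular polyhedral cone $C\subseteq\IR^n$ with $\gamma_m(C)\ge\frac15\,\mu^{1/4}$.
\end{enumerate}
\end{thm}

So the extremal value grows like $m^{1/4}$ until $m$ reaches $n^{2/3}$, and then stays at the level $n^{1/6}$ until $n-m$ drops below $n^{2/3}$. The extremal cones are cones over boxes. The constant $c$ given by our proof is very large, and we have not tried to optimize it.

The quantity $\gamma_m(C)$ does not seem to have been studied before. The upper bounds that can be read off from earlier work come from random instances. The estimate $\IE[\ln\CG_C(W)]<1.5\ln n+1.5$ of~\cite{AB15} gives $\gamma_m(C)=O(n^{3/2})$. Gaussian comparison inequalities give a bounded condition number if $m/n$ stays away from the phase transition of the cone; see Amelunxen and Lotz~\cite{AL14,AL17}, and~\cite{ALMT} for the location of the transition. No sharpening of the average analysis can yield Theorem~\ref{thm:main}. Indeed, if (P) and (D) are equally likely, then by concentration of measure a typical instance has condition at least of order $\sqrt n$.

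For $m=1$ and $m=n-1$ the problem compares the diameter of a spherically convex set with its circumradius, which is the subject of the spherical Jung theorem~\cite{De}. For general $m$ its nearest Euclidean relatives are the inequalities of Pukhov and Perel'man between successive inner and outer radii, and the inequalities between Bernstein and Kolmogorov widths; see~\cite{GMR,Ul} for their current state. We do not use these results.

\subsection{Main results II: critical dimensions and intrinsic volumes}

We now fix the cone and let $m$ vary. For $t\ge1$ put
\[ I_t(C):=\{m\mid 1\le m<n,\ \gamma_m(C)>t\}. \]
By Theorem~\ref{thm:main}, this set is empty once $t\ge c\,n^{1/6}$. For smaller $t$, uniformly random instances lead to the bound $O(n/t)$ on its size. The true order is smaller.

\begin{thm}\label{thm:window}
For every regular cone $C\subseteq\IR^n$ and every $t\ge1$, the set $I_t(C)$ consists of $O(n/t^2)$ consecutive integers. If $1\le t\le\frac14n^{1/6}$, then there is a regular cone for which it has at least $n/(16t^2)$ elements.
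\end{thm}

Here and below, the constants in $O(\cdot)$ are absolute.

The average analysis in~\cite{AB15} is governed by the intrinsic volumes $V_0(C),\ldots,V_n(C)$, which form a probability distribution on $\{0,\ldots,n\}$. Let $\tau^2(C)$ be the variance of this distribution. A cone without good instances must have a small variance, and the standard cones of linear, second-order and semidefinite programming are not of this kind.

\begin{thm}\label{thm:selfdual}
Let $C\subseteq\IR^n$ be a regular cone and $1\le m<n$.
\begin{enumerate}
\item If $\tau^2(C)\ge8$, then $\gamma_m(C)\le60\,n/\tau^2(C)$.
\item If $C$ is self-dual, then $\gamma_m(C)=O(1)$. For $n>32$ we have $\gamma_m(C)\le240$.
\end{enumerate}
\end{thm}

\subsection{Basic outline for proof of upper bound}

By~\eqref{eq:angles}, we need either a subspace of dimension $m$ at a large angle from $C$, or a subspace of dimension $n-m$ at a large angle from $\breve C$. The difficulty is that not a single dimension may be lost. We fix $\veps$ of order $\mu^{-1/4}$, start with a subspace that misses the required dimension by $k=O(\veps^{-4})$, and reduce this defect in four rounds.

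Each round uses two tools. The first is an exchange principle. If a subspace is almost orthogonal to the relevant part of one cone, then either we can make up the defect at once, or most of the orthogonal complement is almost orthogonal to the relevant part of the other cone. Two applications settle all directions outside a subspace $U$ of dimension $O(k)$. The second tool divides $U$ between the two cones, at a cost of only $O(\veps\dim U+1)$ dimensions. It uses the linear term in the Hermite expansion of the projection onto $C$ of a Gaussian vector in $U$.

Each round thus replaces $k$ by $O(\veps k+1)$, and the bounded defect that remains is removed by an elementary argument. The exponent $1/6$ arises because for $U=\IR^n$ the cost of the division improves to $O(\veps^2n+1)$.

\subsection{Outline of paper}

Section~\ref{se:prelim} introduces the notions in which the argument is phrased. In Section~\ref{se:upper} we derive the upper bound of Theorem~\ref{thm:main} from three propositions, whose proofs are postponed. Section~\ref{se:estimates} describes the extremal cones and completes the proofs of the three theorems. The postponed proofs are given in Sections~\ref{se:gauss} and~\ref{se:exchange}.

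\section{Convex geometric preliminaries}\label{se:prelim}

For a closed convex cone $K\subseteq\IR^n$ we write $\Pi_K$ for the nearest point map and $d(x,K):=\|x-\Pi_Kx\|$. The map $\Pi_K$ is $1$-Lipschitz. By Moreau's theorem, $x=\Pi_Kx+\Pi_{\breve K}x$ is an orthogonal decomposition, and
\begin{equation}\label{eq:dist}
 d(x,K)=\|\Pi_{\breve K}x\|=\max\{\langle x,y\rangle\mid y\in\breve K,\ \|y\|\le1\}.
\end{equation}
Throughout, $C$ is a regular cone and $0<\veps\le1$. To treat the two alternatives alike we put
\[ C_1:=C,\qquad C_2:=\breve C,\qquad m_1:=m,\qquad m_2:=n-m. \]

\subsection{Subspaces separated from a cone}

We call a subspace $F$ \emph{$\veps$-separated} from $K$ if $d(x,K)\ge\veps\|x\|$ for all $x\in F$. It is equivalent to require $d(y,F)\ge\veps\|y\|$ for all $y\in K$, since both conditions say that $\langle x,y\rangle\le\sqrt{1-\veps^2}\,\|x\|\|y\|$ on $F\times K$. Let $\ell_\veps(K)$ be the largest dimension of such a subspace. By~\eqref{eq:angles},
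\begin{equation}\label{eq:criterion}
 \gamma_m(C)\le1/\veps\quad\iff\quad \ell_\veps(C_i)\ge m_i\ \text{ for some } i\in\{1,2\}.
\end{equation}

A missing dimension can be recovered at the price of a constant factor.

\begin{lemma}\label{le:finish}
If $\ell_\veps(C_i)\ge m_i-k$ for some $i$ and some integer $k\ge0$, then $\gamma_m(C)\le3^k/\veps$.
\end{lemma}

\begin{proof}
We use induction on $k$. Put $K:=C_i$, and let $F$ be $\veps$-separated from $K$ and of dimension $\ell_\veps(K)$. By~\eqref{eq:criterion} we may assume $\dim F<m_i$, so that $k\ge1$. Put $H:=F^\bot$. As $\|\Pi_Hz\|\ge\veps\|z\|$ on $K$, the cone $K':=\Pi_HK$ is closed. Its polar within $H$ is $\breve K\cap H$. Let $X$ be the set of unit vectors of this polar.

Suppose that some $y,y'\in X$ satisfy $\langle y,y'\rangle\le\frac12$. For $x:=(y-y')/\|y-y'\|$ we have $\langle x,y\rangle=\langle-x,y'\rangle=\frac12\|y-y'\|\ge\frac12$. By~\eqref{eq:dist}, the line $\IR x$ is $\frac12$-separated from $K'$. Hence, for $z\in K$,
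\[ d(z,F+\IR x)=d(\Pi_Hz,\IR x)\ge\tfrac\veps2\|z\|. \]
So $\ell_{\veps/2}(K)\ge m_i-(k-1)$, and the induction hypothesis applies.

Otherwise there is a unit vector $e\in H$ with $\langle e,y\rangle\le-\frac12$ for all $y\in X$: take $e\in-X$, or any $e$ if $X$ is empty. Let $x$ be a unit vector in $H\cap e^\bot$. Then $e+x/2$ has nonpositive inner product with all of $X$, so it equals $\Pi_Hz$ for some $z\in K$. We have $\|z\|\le3/(2\veps)$ and $\langle x,z\rangle=\frac12$, whence $d(x,\breve K)\ge\veps/3$ by~\eqref{eq:dist}. Thus $\ell_{\veps/3}(\breve K)\ge n-\dim F-1\ge n-m_i$, and $\gamma_m(C)\le3/\veps$.
\end{proof}

\subsection{Maps that are small on a cone}

A unit vector whose component in a subspace $V$ exceeds $\veps$ is at distance more than $\veps$ from every subspace of $V^\bot$. If we are willing to give up $\dim V$ dimensions, we therefore only have to deal with the compact convex set
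\[ K(V):=\{x\in K\mid \|x\|\le1,\ \|\Pi_Vx\|\le\veps\}. \]
We suppress the dependence on $\veps$ here and in the next definition.

\begin{definition}
Let $\eta,k\ge0$ be real numbers. A matrix $A\in\IR^{n\times n}$ is \emph{$(\eta,k)$-small on $K$} if there is a subspace $V$ with $\dim V\le k$ such that $\|Ax\|\le\eta$ for all $x\in K(V)$.
\end{definition}

Since $K(V+V')\subseteq K(V)\cap K(V')$, the sum of an $(\eta,k)$-small and an $(\eta',k')$-small matrix is $(\eta+\eta',k+k')$-small.

\begin{lemma}\label{le:small-sep}
If $\veps\le\frac12$ and $L$ is a subspace such that $\Pi_L$ is $(\frac12,k)$-small on $K$, then $\ell_\veps(K)\ge\dim L-k$.
\end{lemma}

\begin{proof}
Let $V$ be as in the definition, put $F:=L\cap V^\bot$, and let $y\in K$ be a unit vector. If $y\notin K(V)$, then $d(y,F)\ge\|\Pi_Vy\|>\veps$. Otherwise $\|\Pi_Fy\|\le\frac12$, and so $d(y,F)\ge\frac12\ge\veps$.
\end{proof}

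\begin{lemma}\label{le:subspaces}
Let $A_1+A_2=I_n$, where $A_i$ is $(\eta,k)$-small on $C_i$. Then there are subspaces $L_1,L_2$ with $\dim L_1+\dim L_2\ge n$ such that $\Pi_{L_i}$ is $(2\eta,k)$-small on $C_i$.
\end{lemma}

\begin{proof}
Let $L_i$ be spanned by the eigenvectors of $A_i^TA_i$ with eigenvalue at least $\frac14$. Then $\|\Pi_{L_i}x\|\le2\|A_ix\|$ for all $x$. A nonzero vector $x$ orthogonal to $L_1$ and $L_2$ would satisfy $\|x\|\le\|A_1x\|+\|A_2x\|<\|x\|$. Hence $L_1+L_2=\IR^n$.
\end{proof}

\section{Deriving the upper bound}\label{se:upper}

\subsection{Splitting and exchange}

For a subspace $U\subseteq\IR^n$ and a standard Gaussian vector $g$ in $U$ we put
\[ \beta(U):=\|\IE\,\Pi_C(g)\|^2 . \]
Clearly $\beta(U)\le\dim U$. The next two propositions are proved in Section~\ref{se:gauss}.

\begin{proposition}[Splitting]\label{pr:split}
Let $2\veps\le\eta\le1$, and let $U\subseteq\IR^n$ be a subspace. Then $\Pi_U=B_1+B_2$, where $B_i$ is $(\eta,k)$-small on $C_i$ and
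\[ k=20\,\eta^{-2}\big(\veps\,\beta(U)+\veps^2\dim U\big)+3. \]
\end{proposition}

\begin{proposition}\label{pr:mean}
\begin{enumerate}
\item If $\gamma_m(C)>1/\veps$, then $\beta(\IR^n)\le15\,\veps n+2$.
\item If $C$ is self-dual, then $\beta(\IR^n)\ge n/8$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{co:start}
Let $\gamma_m(C)>1/\veps$ and $4\veps\le\eta\le1$. Then there are subspaces $L_1,L_2$ with $\dim L_1+\dim L_2\ge n$ such that $\Pi_{L_i}$ is $(\eta,k)$-small on $C_i$, where $k=1280\,\eta^{-2}(\veps^2n+1)$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{pr:split} to $U=\IR^n$ with $\eta/2$ in place of $\eta$, bound $\beta(\IR^n)$ by Proposition~\ref{pr:mean}(1), and use Lemma~\ref{le:subspaces}.
\end{proof}

The third proposition is deterministic. Its proof is in Section~\ref{se:exchange}.

\begin{proposition}[Exchange]\label{pr:exchange}
Let $K\subseteq\IR^n$ be a closed convex cone, $0<\eta\le1$ and $k\ge1$. Let $L$ be a subspace such that $\Pi_L$ is $(\eta^4/64,\,k)$-small on $K$. Then at least one of the following holds.
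\begin{enumerate}
\item[(a)] We have $\ell_\theta(K)\ge\dim L+k$, where $1/\theta=96\,\eta^{-4}(\veps^{-1}+\veps\sqrt k)$.
\item[(b)] There is a subspace $L'\subseteq L^\bot$, of codimension at most $18k$ in $L^\bot$, such that $\Pi_{L'}$ is $(\eta,\,18\veps^2k)$-small on $\breve K$.
\end{enumerate}
\end{proposition}

\subsection{Reducing the defect}

With $C$, $m$ and $\veps$ fixed, let $Q(\eta,k)$ denote the following statement:
\begin{quote}
For some $i\in\{1,2\}$ there is a subspace $L$ with $\dim L\ge m_i-k$ such that $\Pi_L$ is $(\eta,k)$-small on $C_i$.
\end{quote}

\begin{lemma}\label{le:round}
For every $\eta\in(0,1]$ there are $\eta^*\in(0,\eta)$ and $c_\eta\ge1$, depending only on $\eta$, with the following property. If $\veps\le\eta/8$, $k\ge1$, and $Q(\eta^*,k)$ holds, then
\begin{equation}\label{eq:exit}
 \gamma_m(C)\le c_\eta\big(\veps^{-1}+\veps\sqrt k\big),
\end{equation}
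or $Q\big(\eta,\,c_\eta(\veps k+1)\big)$ holds.
\end{lemma}

\begin{proof}
Put $\eta':=\eta/4$, $\eta'':=(\eta')^4/64$ and $\eta^*:=(\eta'')^4/64$. By symmetry we may assume that $Q(\eta^*,k)$ holds with $i=1$. Passing to a subspace of $L$, we may also assume $m_1-k\le\dim L\le m_1$.

Apply Proposition~\ref{pr:exchange} to $C_1$ and $L$, with the parameters $\eta''$ and $k$. In case~(a) we get $\ell_\theta(C_1)\ge m_1$, and~\eqref{eq:exit} follows from~\eqref{eq:criterion}. In case~(b) we get a subspace $L_2$ with $\dim L_2\ge m_2-18k$ such that $\Pi_{L_2}$ is $(\eta'',18\veps^2k)$-small on $C_2$.

Now apply Proposition~\ref{pr:exchange} to $C_2$ and $L_2$, with the parameters $\eta'$ and $18k$. In case~(a) we get $\ell_\theta(C_2)\ge m_2$, and again~\eqref{eq:exit} follows. In case~(b) we get an orthogonal decomposition
\[ \IR^n=L_1\oplus U\oplus L_2,\qquad\dim U\le324k, \]
such that $\Pi_{L_1}$ is $(\eta',324\veps^2k)$-small on $C_1$.

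By Proposition~\ref{pr:split} and $\beta(U)\le\dim U$, we can write $\Pi_U=B_1+B_2$, where $B_i$ is $\big(\eta',\,40(\eta')^{-2}\veps\dim U+3\big)$-small on $C_i$. The matrices $A_i:=\Pi_{L_i}+B_i$ add up to $I_n$, and $A_i$ is $(2\eta',c_\eta(\veps k+1))$-small on $C_i$ if $c_\eta$ is large enough. Lemma~\ref{le:subspaces} yields subspaces $\tilde L_1,\tilde L_2$ such that $\Pi_{\tilde L_i}$ is $(\eta,c_\eta(\veps k+1))$-small on $C_i$. Their dimensions add up to at least $m_1+m_2$, so $\dim\tilde L_i\ge m_i$ for some $i$.
\end{proof}

\subsection{Proof of the general bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Define absolute constants by $\eta_4:=\frac12$ and $\eta_{r-1}:=\eta_r^*$ for $r=4,3,2,1$, and put
\[ \veps:=\tfrac18\,\eta_0\,\mu^{-1/4}. \]
We may assume that $\gamma_m(C)>1/\veps$.

We claim that $Q(\eta_0,k_0)$ holds for some $k_0\ge1$ with $k_0=O(\mu)$. If $\mu=m_i$ for some $i$, take $L=\{0\}$ and $k_0=\mu$. If $\mu=n^{2/3}$, then $\veps^2n\le\mu$, and one of the two subspaces of Corollary~\ref{co:start} has $\dim L_i\ge m_i$. This proves the claim.

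Put $k_r:=c_{\eta_r}(\veps k_{r-1}+1)$ for $r=1,\ldots,4$. Then $k_r=O(\mu^{1-r/4})$, and in particular $\veps^{-1}+\veps\sqrt{k_r}=O(\mu^{1/4})$ for $0\le r\le4$. We apply Lemma~\ref{le:round} four times. If~\eqref{eq:exit} occurs in one of the rounds, then $\gamma_m(C)=O(\mu^{1/4})$. Otherwise we arrive at $Q(\frac12,k_4)$ with $k_4=O(1)$. Lemma~\ref{le:small-sep} then gives $\ell_\veps(C_i)\ge m_i-2k_4$ for some $i$, and Lemma~\ref{le:finish} gives $\gamma_m(C)\le3^{2k_4}/\veps=O(\mu^{1/4})$.
\end{proof}

\section{Condition number estimates}\label{se:estimates}

\subsection{Cones over boxes}

Let $n=1+N+j$ with $N\ge1$ and $j\ge0$, and write $x=(x_0,x',x'')\in\IR\times\IR^N\times\IR^j$. For $s\ge1$ consider the regular polyhedral cone
\begin{equation}\label{eq:box}
 C:=\big\{x\ \big|\ s\|x'\|_\infty\le x_0,\ \ s\sqrt n\,\|x''\|_\infty\le x_0\big\}.
\end{equation}
Its polar consists of all $y$ with $\|y'\|_1/s+\|y''\|_1/(s\sqrt n)\le-y_0$. The following estimate rests on two classical arguments from the theory of widths of cubes and cross-polytopes, cf.~\cite{Pin}.

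\begin{lemma}\label{le:box}
For the cone~\eqref{eq:box} and $m=j+k$ with $1\le k\le N$, we have
\[ \frac1{\gamma_m(C)}\le\max\Big\{\frac{2s}{\sqrt k},\ \sqrt{\frac kN}+\frac2s\Big\}. \]
\end{lemma}

\begin{proof}
Put $H:=\IR^{1+N}\times\{0\}$. The function $1/\CG_C$ is continuous, so it suffices to bound it on the dense set of those $W\in\Gr_{n,m}$ for which $W_0:=W\cap H$ has dimension $k$. We estimate the two angles in~\eqref{eq:angles}.

A vertex $w$ of the $k$-dimensional polytope $W_0\cap[-1,1]^n$ has at least $k$ coordinates equal to $\pm1$, so $\|w\|\ge\sqrt k$. The point $(s,w',0)$ lies in $C$ and has distance at most $s+1\le2s$ from $w$. Hence $\sin\sphericalangle(C,W)\le2s/\sqrt k$.

Since $\tr\Pi_{W_0}=k$, one of the $N$ coordinate vectors $e$ of the middle factor satisfies $\|\Pi_{W_0}e\|\le\sqrt{k/N}$. As $e-\Pi_{W_0}e\in W_0^\bot=W^\bot+H^\bot$, there is $u\in H^\bot$ with $d(e+u,W^\bot)\le\sqrt{k/N}$. The unit vector $z:=(e+u)/\|e+u\|$ satisfies the same bound, because $\|e+u\|\ge1$. Moreover $z_0=0$, $\|z'\|_1\le1$ and $\|z''\|_1\le\sqrt n$. Therefore $y:=(-2/s,z',z'')$ lies in $\breve C$. It has norm at least one, and $d(y,W^\bot)\le\sqrt{k/N}+2/s$.
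\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
By duality we may assume $m\le n/2$. Take $k:=\lfloor\mu\rfloor\ge\mu/2$, $j:=m-k$ and $s:=k^{1/4}$. Then $N=n-m+k-1\ge\max\{k,n/2\}$. From $n\ge k^{3/2}$ we get $\sqrt{k/N}\le\sqrt2\,k^{-1/4}$. Lemma~\ref{le:box} yields
$1/\gamma_m(C)\le(2+\sqrt2)\,k^{-1/4}\le5\,\mu^{-1/4}$.
\end{proof}

\subsection{Proof of the refined bounds}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Put $\veps:=1/t$. By~\eqref{eq:criterion}, $I_t(C)$ is the set of integers $m$ with
\[ \ell_\veps(C_1)<m<n-\ell_\veps(C_2). \]
For the upper bound we may assume that this set is nonempty and that $t\ge8$. Corollary~\ref{co:start} with $\eta=\frac12$ and Lemma~\ref{le:small-sep} give $\ell_\veps(C_1)+\ell_\veps(C_2)\ge n-O(n/t^2+1)$. The term $1$ can be dropped, because $t=O(n^{1/6})$ by Theorem~\ref{thm:main}.

For the lower bound take the cone~\eqref{eq:box} with $j=0$ and $s=4t$. By Lemma~\ref{le:box}, $I_t(C)$ contains all integers $m$ with $64t^4<m<(n-1)/(4t^2)$. As $t^6\le n/4096$, the left endpoint is at most $n/(64t^2)$. The right endpoint is at least $n/(8t^2)$, and $n/t^2\ge4096$. So there are at least $n/(16t^2)$ such integers.
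\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selfdual}]
(1) Goldstein, Nourdin and Peccati~\cite[Thm.~4.1]{GNP} proved that $\tau^2(C)\le2\beta(\IR^n)$. In particular $\tau^2(C)\le2n$, so we may assume $\gamma_m(C)>1$. Letting $\veps$ decrease to $1/\gamma_m(C)$ in Proposition~\ref{pr:mean}(1), we obtain
\[ \tfrac14\tau^2(C)\le\tfrac12\tau^2(C)-2\le15\,n/\gamma_m(C). \]

(2) If $\gamma_m(C)>240$, then the two parts of Proposition~\ref{pr:mean} give $n/8\le n/16+2$, that is, $n\le32$. For such $n$, Theorem~\ref{thm:main} gives $\gamma_m(C)=O(1)$.
\end{proof}

\section{Projections of Gaussian vectors}\label{se:gauss}

In this section we prove Propositions~\ref{pr:split} and~\ref{pr:mean}.

\subsection{Gordon's inequality}

The \emph{Gaussian width} of a nonempty compact set $T\subseteq\IR^N$ is $w(T):=\IE\max_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian. We put $w(\emptyset):=0$. Let $G\in\IR^{q\times N}$ have independent standard Gaussian entries. Gordon~\cite[Cor.~1.2]{Go} showed that for nonempty compact $T\subseteq S^{N-1}$,
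\begin{equation}\label{eq:gordon}
 \IE\min_{x\in T}\|Gx\|\ge a_q-w(T),\qquad \IE\|G\|\le\sqrt q+\sqrt N,
\end{equation}
where $a_q>\sqrt{q-1}$ is the expected length of a standard Gaussian vector in $\IR^q$. We use the following standard consequence.

\begin{lemma}\label{le:gordon}
Let $T\subseteq S^{N-1}$ be compact and $0<\theta\le1$. Then there is a subspace $E\subseteq\IR^N$ with $\dim E\le(w(T)+2\theta\sqrt N)^2+2$ such that $\|\Pi_Ex\|\ge\theta$ for all $x\in T$.
\end{lemma}

\begin{proof}
We may assume $T\neq\emptyset$. Put $q:=\lceil(w(T)+2\theta\sqrt N)^2\rceil+1$. If $q\ge N$, take $E=\IR^N$. Otherwise $\min_{x\in T}\|Gx\|-\theta\|G\|$ has positive expectation by~\eqref{eq:gordon}. Choose $G$ for which it is positive, put $E:=\im G^T$, and use $\|Gx\|\le\|G\|\,\|\Pi_Ex\|$.
\end{proof}

\subsection{Hermite expansion of the projection}

Let $g$ be a standard Gaussian vector in a subspace $U\ne\{0\}$, and let $p_i\colon U\to C_i$ be the restriction of $\Pi_{C_i}$. We expand $p_i$ in Hermite polynomials and write
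\[ p_i(g)=v_i+M_ig+r_i(g),\qquad v_i:=\IE\,p_i(g),\qquad M_i:=\IE\big[p_i(g)g^T\big], \]
where $r_i$ collects the terms of degree at least two. Note that $M_i=M_i\Pi_U$ and $\|v_1\|^2=\beta(U)$. The identity $p_1(g)+p_2(g)=g$ gives
\begin{equation}\label{eq:sum}
 v_1+v_2=0,\qquad M_1+M_2=\Pi_U,\qquad r_1+r_2=0.
\end{equation}
By Gaussian integration by parts, $M_i$ agrees on $U$ with the expected derivative of the $1$-Lipschitz map $p_i$. Hence $\|M_i\|\le1$.

For $0\le\rho\le1$, the Ornstein--Uhlenbeck operator $P_\rho f(x):=\IE f(\rho x+\sqrt{1-\rho^2}\,g)$ multiplies the terms of degree $q$ by $\rho^q$. Since it is an averaging operator, $P_\rho p_i$ again takes its values in $C_i$.

For $U=\IR^n$, the vector $v_1$ appears in~\cite{GNP}, and the whole expansion has been studied by Kabluchko~\cite{Ka}. His paper contains the next lemma in that case, up to the values of the constants, as well as the identity $M_1=\frac12I_n$ for self-dual cones. We give a short proof that works for every $U$.

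\begin{lemma}\label{le:remainder}
We have $\IE\|r_i(g)\|^2\le\beta(U)$ and $\tr(M_1^TM_2)\le2\beta(U)$.
\end{lemma}

\begin{proof}
Put $\beta:=\beta(U)$, $a:=\tr(M_1^TM_2)$ and $b:=\IE\|r_1(g)\|^2=\sum_{q\ge2}b_q$, where $b_q\ge0$ is the contribution of degree $q$. By~\eqref{eq:sum},
\[ f(\rho):=\IE\langle p_1(g),P_\rho p_2(g)\rangle=-\beta+\rho a-\sum_{q\ge2}\rho^qb_q. \]
Polarity gives $f\le0$, and Moreau's theorem gives $f(1)=0$. Thus $a=\beta+b$ and
\[ 0\ge f(\rho)\ge-\beta+\rho(\beta+b)-\rho^2b=(1-\rho)(\rho b-\beta). \]
Dividing by $1-\rho$ and letting $\rho\to1$, we get $b\le\beta$.
\end{proof}

\subsection{Proof of the splitting}

The idea is that $P_\rho p_2$ is a random vector in $C_2$ which for small $\rho$ is almost an affine function of $g$. Its constant term can be neutralized by giving up one dimension. Isolating the linear term of a vector-valued function by means of $P_\rho$ is a familiar device in the theory of $K$-convexity, cf.~\cite{Pis}.

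\begin{proof}[Proof of Proposition~\ref{pr:split}]
We may assume $N:=\dim U\ge1$. Put $\beta:=\beta(U)$, $B_1:=M_2^T$ and $B_2:=M_1^T$. These matrices map $\IR^n$ into $U$, and they add up to $\Pi_U$. By symmetry it suffices to treat $B_1$.

Let $Z:=C_1(\IR v_1)$. For $x\in Z$ we have $|\langle x,v_2\rangle|\le\veps\sqrt\beta$ and
\[ 0\ge\langle x,P_\rho p_2(g)\rangle=\langle x,v_2\rangle+\rho\,\langle B_1x,g\rangle+\langle x,P_\rho r_2(g)\rangle. \]
Hence $\rho\langle B_1x,g\rangle\le\veps\sqrt\beta+\|P_\rho r_2(g)\|$. By Lemma~\ref{le:remainder}, $\IE\|P_\rho r_2(g)\|\le\rho^2\sqrt\beta$. Choosing $\rho=\sqrt\veps$, we obtain
\[ w(B_1Z)\le2\sqrt{\veps\beta}. \]

Let $T$ be the set of unit vectors in $\eta^{-1}B_1Z\subseteq U$. Lemma~\ref{le:gordon}, applied within $U$ with $\theta=2\veps/\eta$, yields a subspace $E\subseteq U$ such that $\|\Pi_Ez\|\ge2\veps/\eta$ for all $z\in T$, and
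\[ \dim E\le\eta^{-2}\big(2\sqrt{\veps\beta}+4\veps\sqrt N\big)^2+2\le20\,\eta^{-2}(\veps\beta+\veps^2N)+2. \]
Put $V:=\IR v_1+M_2E$, and suppose that some $x\in C_1(V)$ has $\|B_1x\|>\eta$. After scaling $x$ down we may assume $\|B_1x\|=\eta$. As $C_1(V)\subseteq Z$, we have $\eta^{-1}B_1x\in T$, and so $\|\Pi_EB_1x\|\ge2\veps$. On the other hand, every unit vector $u\in E$ satisfies
\[ \langle u,B_1x\rangle=\langle M_2u,\Pi_Vx\rangle\le\veps. \]
This contradiction shows that $B_1$ is $(\eta,\dim E+1)$-small on $C_1$.
\end{proof}

\subsection{Bounding the mean projection}

\begin{proof}[Proof of Proposition~\ref{pr:mean}]
Here $U=\IR^n$ and $\beta:=\beta(\IR^n)\le n$.

(1) Put $\delta_i:=\IE\|p_i(g)\|^2$, so that $\delta_1+\delta_2=n$. Let $T$ be the set of unit vectors in $C_i(\IR v_i)$. For $x\in T$ we have
\[ \langle g,x\rangle\le\langle p_i(g),x\rangle\le\|p_i(g)-v_i\|+\veps\sqrt\beta, \]
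and therefore $w(T)\le\sqrt{\delta_i-\beta}+\veps\sqrt n$. Lemma~\ref{le:gordon} yields a subspace $E$ such that $\|\Pi_Ex\|\ge\veps$ on $T$ and
\[ \dim E\le\big(\sqrt{\delta_i-\beta}+3\veps\sqrt n\big)^2+2\le\delta_i-\beta+15\,\veps n+2. \]
The unit vectors of $C_i$ outside $T$ have a component longer than $\veps$ along $v_i$. So $(E+\IR v_i)^\bot$ is $\veps$-separated from $C_i$. Adding the resulting bounds for $i=1,2$, we get
\[ \ell_\veps(C_1)+\ell_\veps(C_2)\ge n+2\beta-30\,\veps n-6. \]
If $\gamma_m(C)>1/\veps$, then the left-hand side is at most $n-2$ by~\eqref{eq:criterion}, and the claim follows.

(2) If $\breve C=-C$, then $p_2(g)=-p_1(-g)$, and hence $M_1=M_2=\frac12I_n$. Lemma~\ref{le:remainder} gives $n/4\le2\beta$.
\end{proof}

\section{Proof of the exchange principle}\label{se:exchange}

It remains to prove Proposition~\ref{pr:exchange}. We select vectors from $\breve K$ one at a time, while keeping their second moment matrix under control by a spectral potential. Selection procedures of this general kind are known from~\cite{BSS}. If the selection stops early, we obtain~(b). If it does not, the selected vectors supply the new directions needed for~(a).

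\begin{proof}[Proof of Proposition~\ref{pr:exchange}]
Put $\sigma:=\eta^4/8$ and $N:=2\lceil8k\rceil$, so that $16k\le N\le18k$. By assumption there is a subspace $V$ with $\dim V\le k$ such that
\begin{equation}\label{eq:hyp}
 \|\Pi_Lz\|\le\sigma/8\qquad\text{for all }z\in K(V).
\end{equation}

\emph{Selection.} Suppose that $y_1,\ldots,y_j\in\breve K$ of norm at most one have been chosen, where $0\le j<N$. Put
\[ S_j:=\sum_{i=1}^jy_iy_i^T,\qquad L_j:=\big(L+\lin\{y_1,\ldots,y_j\}\big)^\bot, \]
and let $H_j$ be spanned by the eigenvectors of $S_j$ with eigenvalue greater than $\veps^{-2}$. Since $\tr S_j\le j$, we have $\dim H_j\le\veps^2j\le18\veps^2k$. If $\|\Pi_{L_j}y\|\le\eta$ for all $y\in\breve K(H_j)$, then~(b) holds with $L'=L_j$. Otherwise we choose
\begin{equation}\label{eq:choice}
 y_{j+1}\in\breve K(H_j)\quad\text{with}\quad\|\Pi_{L_j}y_{j+1}\|>\eta.
\end{equation}
We may thus assume that $N$ vectors are chosen. Let $Y\in\IR^{n\times N}$ be the matrix with these columns. We will prove~(a).

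\emph{The norm of $Y$.} Let $R_j$ be the positive semidefinite part of $S_j-\veps^{-2}I_n$, and let $\psi_j:=\|R_j\|_F$ be its Frobenius norm. Then $\psi_j$ is the Frobenius distance from $S_j$ to the set of symmetric matrices $X\preceq\veps^{-2}I_n$, and $S_j-R_j$ belongs to this set. As $R_j$ has image $H_j$, it follows from~\eqref{eq:choice} that
\[ \psi_{j+1}^2\le\|R_j+y_{j+1}y_{j+1}^T\|_F^2\le\psi_j^2+2\veps^2\psi_j+1\le(\psi_j+\veps^2)^2+1. \]
By induction, $\psi_j\le\veps^2j+\sqrt j$. Since $\|Y\|^2=\|S_N\|\le\veps^{-2}+\psi_N$, we conclude that
\begin{equation}\label{eq:normY}
 \|Y\|\le\veps^{-1}+\veps\sqrt N.
\end{equation}

\emph{The new subspace.} Let $s_1,\ldots,s_N$ be the singular values of $\Pi_{L^\bot}Y$. Their squares add up to at most $N$. By Gram--Schmidt orthogonalization and~\eqref{eq:choice}, their product equals $\prod_{j<N}\|\Pi_{L_j}y_{j+1}\|>\eta^N$. If $r$ of them are smaller than $\sigma$, then the inequality $\ln s\le s^2/2$ gives
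\[ N\ln\eta\le r\ln\sigma+N/2. \]
As $\ln(1/\sigma)\ge4\big(\ln(1/\eta)+\frac12\big)$, this implies $r\le N/4$. So there is a subspace $E\subseteq L^\bot$ with
\[ \dim E\ge3N/4,\qquad\|Y^Tu\|\ge\sigma\|u\|\quad\text{for }u\in E. \]
The quadratic form $\|Y^Tu\|^2$ has trace at most $N$ on $L$. So there is also a subspace $E'\subseteq L$ with
\[ \dim E'\ge\dim L-N/9,\qquad\|Y^Tu'\|\le3\|u'\|\quad\text{for }u'\in E'. \]
Let $F$ consist of the vectors in $E\oplus E'$ that are orthogonal to $V$ and to the $N/2$ sums $y_{2j-1}+y_{2j}$. Then
\[ \dim F\ge\dim L+\big(\tfrac34-\tfrac19-\tfrac12\big)N-k\ge\dim L+k. \]

\emph{Separation.} Let $x=u+u'\in F$ be a unit vector, with $u\in E$ and $u'\in E'$. Put $z:=\Pi_Kx$ and $d:=\|x-z\|$. We have to show that $d\ge\theta$. Since $\theta\le\veps$, we may assume $d\le\veps$. Then $z\in K(V)$, because $\|z\|\le1$ and $\Pi_Vx=0$. By~\eqref{eq:hyp},
\[ \|u'\|=\|\Pi_Lx\|\le\sigma/8+d. \]
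All entries of $Y^Tz$ are nonpositive, since $y_j\in\breve K$. Hence the positive part of the vector $Y^Tx$ has norm at most $\|Y^T(x-z)\|\le\|Y\|d$. By the definition of $F$, the entries of $Y^Tx$ come in pairs with sum zero. Therefore $\|Y^Tx\|\le\sqrt2\,\|Y\|d$. Combining these estimates, we get
\[ \sigma\le\sigma\|u\|+\|u'\|\le\|Y^Tu\|+\|u'\|\le\|Y^Tx\|+4\|u'\|\le\frac\sigma2+\big(4+\sqrt2\,\|Y\|\big)d. \]
By~\eqref{eq:normY} and $N\le18k$ we have $4+\sqrt2\,\|Y\|\le6(\veps^{-1}+\veps\sqrt k)$. Thus
\[ d\ge\frac{\sigma}{12(\veps^{-1}+\veps\sqrt k)}=\theta. \]
So $F$ is $\theta$-separated from $K$, which proves~(a).
\end{proof}

\end{document}
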